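# Covariance Matrix Adaptation with Sufficient Decrease: Global Convergence on Functions of Finite Type and a Critical Forcing Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Diouane, Gratton, and Vicente proved that an evolution strategy (ES) with a sufficient decrease test approaches stationarity, provided certain of its directions are dense in the unit sphere. For their main example, CMA-ES, this hypothesis was left unverified. We prove global convergence without it, and without bounding the condition number of the covariance matrix. We do so for a version of the method in which this matrix is rescaled to unit trace and the rank-$\mu$ learning rate is at most a small multiple of $1/n^2$, where $n$ is the dimension.

The objective function must have a compact initial level set and be a finite maximum of smooth functions of finite type $m$. Convexity is not required, and every real-analytic function with such a level set qualifies. Let the forcing function be $o(t^m)$. If the step size is reset after each success, then almost surely some limit point is Clarke stationary. If the function is smooth with nondegenerate stationary points, and successes enlarge the step size by a large fixed factor, then the iterates almost surely converge linearly to a local minimizer.

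The forcing function cannot be arbitrary. Consider the pure rank-$\mu$ update with the usual weights, a small learning rate, and a large expansion factor, applied to a smooth strongly convex function. The forcing function $t^p$ gives almost sure linear convergence when $p>2$. When $1<p<2$, the gradients almost surely stay bounded away from zero, from every nonoptimal starting point.

**Keywords:** Evolution strategy, covariance matrix adaptation (CMA), global convergence, forcing function, self-correction.

## 1 Introduction

Evolution strategies (ES's) minimize a function $f:\mathbb{R}^n\to\mathbb{R}$ by ranking random samples. The best known of them, CMA-ES [13, 14], learns the covariance matrix of its samples from the best ranked ones. In nonlinear optimization, a method is expected to be globally convergent, that is, to approach stationarity wherever it is started.

Diouane, Gratton, and Vicente [5] proposed a simple way of giving this property to an ES. A step is accepted only if it decreases $f$ by $\rho(\sigma_k)$, and otherwise the step size $\sigma_k$ is reduced. Here $\rho$ is a forcing function: it is positive and nondecreasing, and $\rho(t)=o(t)$ as $t\downarrow0$. They obtained Clarke stationarity under the hypothesis that the directions used along a certain subsequence of unsuccessful iterations are dense in the unit sphere. Their argument for this hypothesis concerns Gaussian directions with a fixed covariance. In CMA-ES the directions are selected by rank, and the covariance may approach a singular matrix and confine the search to a subspace. The interaction between sufficient decrease and covariance adaptation is left open in [5, Section 6].

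Later work either controls the covariance or restricts the function. Almost sure global convergence on smooth nonconvex functions is known for direct search with probabilistic descent [12] and for the isotropic $(1+1)$–ES [8, 15]. The linear rates of [20] concern isotropic sampling, and those of [1] allow adaptation only under a bound on the condition number. Unrestricted adaptation has been analyzed on convex quadratic functions for the Hessian estimation ES [9], and on ellipsoidal functions for CMA-ES [6]. Convergence of ES's started near a local minimizer is studied in [7]. We know of no global convergence theorem for the CMA update, with an unrestricted condition number, on a general class of nonconvex functions.

We prove such a theorem for a trace-normalized form of the mean/mean method of [5], with a fixed population and a small constant rank-$\mu$ learning rate. The function must have a compact level set and be a maximum of finitely many functions of finite type $m$ (Assumption 2.1). For $\rho(t)=o(t^m)$, resetting the step size yields a Clarke stationary limit point almost surely (Theorem 4.1). For smooth functions with nondegenerate stationary points, a large fixed expansion factor yields linear convergence to a local minimizer (Theorem 4.2).

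The reason is that unsuccessful iterations repair the covariance. When successes are rare, most iterations see a nonnegative function built from homogeneous polynomials. Selection then reduces the determinant of the covariance. Near a nonstationary point, however, it is blind to the shortest axes of the sampling ellipsoid, so the reduction falls on the longer ones. This cannot continue indefinitely, and the iterates must therefore approach stationarity. The comparison of a trace with a determinant is borrowed from the analysis of BFGS by Powell [18] and by Byrd and Nocedal [2]. The idea that unsuccessful steps can improve the sampling geometry appears, for interpolation methods, in Scheinberg and Toint [19].

We also show that the decrease test itself can destroy convergence. Take the pure rank-$\mu$ update with the usual weights, a small learning rate, and any fixed expansion factor. If $\rho(t)/t^2\to\infty$, the method fails almost surely on every smooth strongly convex function, unless it starts at the minimizer (Theorem 5.1). This differs from the failure of probabilistic direct search studied in [16], which disappears when the expansion factor is large.

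Section 2 states the algorithm and the assumptions. Section 3 establishes the self-correction property, and Section 4 derives global convergence from it. Section 5 identifies the critical forcing exponent. Section 6 discusses what remains open.

## 2 A CMA-ES with Sufficient Decrease

Throughout, $n\ge2$. Given a positive definite matrix $C$, we denote its eigenvalues by $\alpha_1\ge\dots\ge\alpha_n$ and write $C=AA^\top$, where $A=U\operatorname{diag}(\sqrt{\alpha_j})$ and $U$ is orthogonal.

**Algorithm 2.1 CMA-ES with Sufficient Decrease**

**Initialization:** Take integers $\lambda>\mu\ge1$ and weights $\omega_1\ge\dots\ge\omega_\mu>0$ summing to one. Take $c_1\ge0$, $c_\mu>0$, and $c_c\in(0,1]$ with $c_0:=1-c_1-c_\mu>(1-c_c)^2$. Take $\beta\in(0,1)$, positive constants $d_{\max},h_{\max},\sigma_{\max}$, and a forcing function $\rho$. Start from $x_0$, $\sigma_0\in(0,\sigma_{\max}]$, $p^c_0=0$, and $C_0\succ0$ with $\operatorname{tr}C_0=1$.

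**For $k=0,1,\dots$:**

**1. Offspring Generation:** Draw independent vectors $z_k^1,\dots,z_k^\lambda\sim\mathcal N(0,I)$ and set $d_k^i=A_kz_k^i$.

**2. Parent Selection:** Relabel them as $\tilde z_k^i$ and $\tilde d_k^i$ by increasing value of $f(x_k+\sigma_kd_k^i)$, breaking ties by index. Set $a_k=\sum_{i=1}^\mu\omega_i\tilde d_k^i$.

**3. Imposing Sufficient Decrease:** The iteration is successful if $\max_i\|d_k^i\|\le d_{\max}$ and
$$f(x_k+\sigma_ka_k)\le f(x_k)-\rho(\sigma_k).$$
In that case set $x_{k+1}=x_k+\sigma_ka_k$, and choose $\sigma_{k+1}\in[\sigma_k,\sigma_{\max}]$ and $h_k\in[0,h_{\max}]$. Otherwise set $x_{k+1}=x_k$, $\sigma_{k+1}=\beta\sigma_k$, and $h_k=0$.

**4. CMA Updates:** Compute $\hat p_{k+1}=(1-c_c)p^c_k+h_ka_k$ and
$$\hat C_{k+1}=c_0C_k+c_1\hat p_{k+1}\hat p_{k+1}^\top+c_\mu\sum_{i=1}^\mu\omega_i\tilde d_k^i(\tilde d_k^i)^\top .$$
With $\tau_k=\operatorname{tr}\hat C_{k+1}$, set $C_{k+1}=\hat C_{k+1}/\tau_k$ and $p^c_{k+1}=\hat p_{k+1}/\sqrt{\tau_k}$.

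We consider two rules for successful iterations:
$$\sigma_{k+1}=\max\{\sigma_k,\sigma_k^{\rm ES}\},\qquad \sigma_k^{\rm ES}\in[\sigma_{\min},\sigma_{\max}],\quad\sigma_{\min}>0,\tag{1}$$
$$\sigma_{k+1}=\min\{\gamma\sigma_k,\sigma_{\max}\},\qquad\gamma>1.\tag{2}$$
Rule (1) is the reset of [5], with the ES step size produced in any manner and projected onto a fixed interval. Under this rule, the evolution path of [5, Section 5.1] corresponds to a particular bounded choice of $h_k$.

There are two other differences from [5]. We rescale the covariance so that $\sigma_k$ measures the size of the sampling distribution, which does not affect its condition number. We also leave the Gaussian directions untouched, and declare the iteration unsuccessful if one of them is too long.

Let $\mathcal F_k$ be the history before the samples of iteration $k$ are drawn. These samples are independent of $\mathcal F_k$, and the choices in Step 3 are $\mathcal F_{k+1}$-measurable. We often use the martingale law of large numbers [21]: if $X_k$ is $\mathcal F_{k+1}$-measurable and $\sup_k\mathbb EX_k^2<\infty$, then the averages of $X_k-\mathbb E[X_k\mid\mathcal F_k]$ tend to zero almost surely.

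**Assumption 2.1** *One has $f=\max_{1\le l\le r}f_l$, with $f_l\in C^{m+1}(\mathbb R^n)$ and $m\ge2$. The set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is compact. The pieces are of finite type $m$: whenever $x\in\mathcal L$, $\|v\|=1$, and $f_l(x)=f(x)$, one of the first $m$ derivatives of $t\mapsto f_l(x+tv)$ at $t=0$ is nonzero.*

The finite type condition holds with $m=2$ when the pieces have positive definite Hessians.

It holds for some $m$ when the pieces are real-analytic and not constant on any line. Indeed, the pairs $(x,v)$ violating it form a decreasing sequence of compact sets, indexed by $m$, with empty intersection. In particular, every real-analytic $f$ with compact $\mathcal L$ satisfies Assumption 2.1.

It also holds with $m=2n$ for generic $C^\infty$ pieces. Each $v$ imposes $2n$ independent linear conditions on the jet, so the excluded jets form a semialgebraic set of codimension at least $n+1$. A generic function avoids such a set by Thom's transversality theorem [11].

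Finally, $x$ fails to be Clarke stationary exactly when some $v$ satisfies $\nabla f_l(x)^\top v<0$ for all $l$ with $f_l(x)=f(x)$; see [4].

## 3 Self-Correction of the Covariance Matrix

We begin by showing that ranking by a positive maximum of homogeneous polynomials favors short samples, by a margin independent of the coefficients and of the dimension. Define
$$W(u)=\lambda\sum_{i=1}^\mu\omega_i\binom{\lambda-1}{i-1}u^{i-1}(1-u)^{\lambda-i}.$$
A sample whose value is at quantile $u$ has expected weight $W(u)/\lambda$, and $\int_0^1W=1$. With $\omega_{\mu+1}=0$,
$$V(u):=-W'(u)=\lambda(\lambda-1)\sum_{i=1}^\mu(\omega_i-\omega_{i+1})\binom{\lambda-2}{i-1}u^{i-1}(1-u)^{\lambda-1-i},\tag{3}$$
which is positive on $(0,1)$.

We use the Carbery–Wright inequality [3, Theorem 8]. For a nonzero polynomial $Q$ of degree at most $m$, a standard Gaussian vector $z$, and $t>0$, it states that
$$\mathbb P(|Q(z)|\le t\|Q\|_2)\le\kappa\,m\,t^{1/m},$$
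where $\|Q\|_2^2=\mathbb EQ(z)^2$ and $\kappa$ is an absolute constant.

**Lemma 3.1** *There is $\delta>0$, depending only on $\lambda$, the weights, $m$, and $r$, with the following property. Let $M$ be the maximum of at most $r$ nonzero homogeneous polynomials with degrees in $\{1,\dots,m\}$, and suppose that $M>0$ almost everywhere. If $\lambda$ independent standard Gaussian vectors are ranked by increasing value of $M$, then*
$$\mathbb E\sum_{i=1}^\mu\omega_i\|\tilde z^i\|^2\le n-\delta .$$

**Proof.** Let $K_y=\{M\le e^y\}$, $G(y)=\mathbb P(z\in K_y)$, and $H(y)=\mathbb E[(n-\|z\|^2)1_{K_y}(z)]$. A change of variables gives
$$\frac{d}{dt}\,\mathbb P(z\in e^tK_y)=\mathbb E[(n-\|z\|^2)1_{e^tK_y}(z)]\le n .$$
All degrees are at least one, so $K_{y+t}\subseteq e^tK_y$ for $t\ge0$. Hence $G$ is Lipschitz continuous and $0\le G'\le H$ almost everywhere. Writing
$$W(G(\log M))=W(1)+\int_{\log M}^\infty V(G)G'\,dy$$
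and using $\mathbb E\|z\|^2=n$, we obtain
$$n-\mathbb E\sum_i\omega_i\|\tilde z^i\|^2=\mathbb E\big[W(G(\log M(z)))(n-\|z\|^2)\big]=\int V(G)G'H\,dy\ \ge\int V(G)(G')^2dy .$$

For $t\in(0,1)$, let $J$ be the union of the intervals of radius $\log(1/t)$ centered at $\log\|Q\|_2$, where $Q$ ranges over the polynomials defining $M$. The Carbery–Wright and Markov inequalities give
$$\mathbb P(\log M(z)\notin J)\le r(\kappa mt^{1/m}+t^2).$$
Fix $t$ so that this bound times $\max_{[0,1]}\sqrt V$ is at most $\frac12\int_0^1\sqrt V$. By the Cauchy–Schwarz inequality,
$$\int V(G)(G')^2dy\ge\frac1{|J|}\Big(\int_J\sqrt{V(G)}\,G'dy\Big)^2\ge\frac{\big(\int_0^1\sqrt V\big)^2}{8r\log(1/t)}=:\delta .\qquad■$$

We can now state the restriction on the learning rate.

**Assumption 3.1** *The ratio $c=c_\mu/c_0$ satisfies $c\,n(n+1)\le\delta/2$ and $\beta^{1/m}(1+c\lambda n)<1$.*

Both inequalities hold when $c\le\bar c/n^2$, for some $\bar c>0$ depending only on $\lambda$, the weights, $\beta$, $m$, and $r$.

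We measure the degeneracy of a covariance matrix by
$$\Phi(C)=\log\det C+n\log\operatorname{tr}C^{-1}.$$
This function is invariant under scaling, and it is nonnegative by the arithmetic–geometric mean inequality. Omitting the index $k$, and denoting the coordinate vectors by $e_j$, put
$$S=\sum_{i=1}^\mu\omega_i\tilde z^i(\tilde z^i)^\top,\qquad Z^2=\sum_{i=1}^\lambda\|z^i\|^2,\qquad\theta_j=\frac{\alpha_j^{-1}}{\operatorname{tr}C^{-1}},$$
$$\Xi=\operatorname{tr}S-n+n\sum_{j=1}^n\theta_j\big(1-S_{jj}+c\|(S-I)e_j\|^2\big).$$
Note that $|\Xi|=O(1+Z^4)$, whatever the ranking. Let also $q_k=(c_1/c_0)^{1/2}\|A_k^{-1}\hat p_{k+1}\|$.

**Lemma 3.2** *At every iteration, $\Phi(C_{k+1})-\Phi(C_k)\le\frac{c}{1+c}\,\Xi_k+q_k$.*

**Proof.** We have $\hat C_{k+1}=c_0A(I+cS+uu^\top)A^\top$ with $\|u\|=q_k$. The term $uu^\top$ increases the log determinant by at most $\log(1+q_k^2)\le q_k$, and does not increase the trace of the inverse.

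Without this term, the matrix is proportional to $ABA^\top$, where $B=I+t(S-I)$ and $t=c/(1+c)$. Now
$$\Phi(ABA^\top)-\Phi(C)=\log\det B+n\log\sum_j\theta_j(B^{-1})_{jj}.$$
Since $B\succeq I/(1+c)$, we have $B^{-1}\preceq I-t(S-I)+tc(S-I)^2$. The result follows by applying $\log y\le y-1$ to both terms. ■

Next we identify iterations at which $\Xi$ has negative expectation. A *state* consists of $x\in\mathcal L$, $\sigma>0$, a matrix $C\succ0$ of unit trace, and a required decrease $\varrho\ge0$. At iteration $k$, $\varrho=\rho(\sigma_k)$. A state determines the probability of success $\pi$ and the number $D=\mathbb E\,\Xi$. There is a constant $D_{\max}$ such that $|D|\le D_{\max}$ for all states.

Given a state, let $F_l(z)=f_l(x+\sigma Az)-f(x)$. Let $P_{l,j}$ be the homogeneous term of degree $j$ in its Taylor expansion at zero, and set
$$N_{l,j}=\max_{\|z\|\le1}|P_{l,j}(z)|,\qquad N_l=\max_{0\le j\le m}N_{l,j}.$$
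For $0\le j<j'\le m$, put
$$\psi_{l,j,j'}=\frac{N_{l,j'}^{1/m}}{N_{l,j}^{1/m}+N_{l,j'}^{1/m}},$$
with the convention $0/0=0$. Finally, define
$$\varepsilon=\sigma+\pi+\sum_{l}\sum_{j<j'}\psi_{l,j,j'}(1-\psi_{l,j,j'}).$$
Thus $\varepsilon$ is small when the step size is small, success is unlikely, and one Taylor term dominates in each piece.

**Lemma 3.3** *Let Assumptions 2.1 and 3.1 hold. Consider a sequence of states along which $\varepsilon\to0$, $\varrho/\sigma^m\to0$, and $x\to\bar x$. Then $\limsup D\le-\delta/2$ in each of the following cases:*

*(a) $\bar x$ is not Clarke stationary;*

*(b) $r=1$ and $\|\nabla f(x)\|\ge\sigma$ along the sequence;*

*(c) $r=1$ and $\nabla^2f(\bar x)$ has a negative eigenvalue;*

*(d) $r=1$, $\nabla^2f(\bar x)\succ0$, and $\alpha_n\to0$.*

**Proof.** It suffices to prove the bound along a further subsequence of any given subsequence, so we extract subsequences freely.

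*Step 1: limit polynomials.* We have $\alpha_1\ge1/n$. Evaluating the Taylor terms at $e_1$, and using Assumption 2.1 and compactness, we see that $N_l/\sigma^m$ is bounded away from zero. Hence $\varrho$ and the Taylor remainder $O(\sigma^{m+1})$ are both $o(N_l)$. Since $\varepsilon\to0$, all Taylor terms but the largest are also $o(N_l)$.

We may therefore assume that $F_l/N_l\to Q_l$ locally uniformly, where $Q_l$ is a nonzero homogeneous polynomial of degree at most $m$. If its degree is zero, then $Q_l=-1$, because $F_l(0)\le0$. We claim that
$$\max_lQ_l(z)\ge0\quad\text{for all }z.\tag{4}$$
Otherwise, by homogeneity, all the $Q_l$ would be negative on a closed ball contained in $\{\|z\|\le d_{\max}\}$. Eventually $F_l\le-\varrho$ on this ball for every $l$. The iteration then succeeds whenever all $\lambda$ samples lie in the ball, since the ball is convex and $\|A\|\le1$. This contradicts $\pi\to0$.

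*Step 2: the shortest axes do not affect the dominant pieces.* Let $\underline\sigma=\sigma\sqrt{\alpha_n}$. We may assume that each $\theta_j$ converges, and we call $j$ *short* if the limit is positive. Since $\theta_j\le\alpha_n/\alpha_j$, a short index satisfies $\sigma\sqrt{\alpha_j}=O(\underline\sigma)$. We shall find a nonempty set $\mathcal I$ of pieces such that:

1. $\max_{l\in\mathcal I}Q_l\ge0$ everywhere;
2. $N_{l'}=o(N_l)$ for $l'\notin\mathcal I$ and $l\in\mathcal I$;
3. for $l\in\mathcal I$, the polynomial $Q_l$ does not depend on the short coordinates.

For a fixed unit vector $v$, the vector $u=\underline\sigma(\sigma A)^{-1}v$ has norm at most one. Whenever it is used below, we may thus assume that $u\to\bar u$.

In case (a), choose $v$ such that $\nabla f_l(\bar x)^\top v<0$ for all pieces active at $\bar x$. Assume that each $N_l/\underline\sigma$ converges in $[0,\infty]$, and let $\mathcal I$ collect the pieces with infinite limit. Property 2 is immediate. Property 3 holds because $F_l(z+te_j)-F_l(z)=O(\underline\sigma)$ for short $j$.

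To prove property 1, note that for fixed $z$ and $t>0$,
$$F_l(z+tu)-F_l(z)=t\underline\sigma\,\big(\nabla f_l(\bar x)^\top v+o(1)\big).$$
For $l\in\mathcal I$, this gives $Q_l(z+t\bar u)=Q_l(z)$. A piece $l\notin\mathcal I$ is active at $\bar x$, since $|F_l(0)|\le N_l=O(\underline\sigma)$. It therefore satisfies $Q_l(z+t\bar u)\le Q_l(z)-\kappa t$ for some $\kappa>0$ independent of $z$ and $t$. If $\mathcal I$ were empty, or if all $Q_l$ with $l\in\mathcal I$ were negative at some $z$, then $z+t\bar u$ would violate (4) for large $t$.

In cases (b)–(d), take $\mathcal I=\{1\}$. By (4), $Q_1\ge0$, and only property 3 needs proof. We first show that $\underline\sigma^2=o(N_1)$.

- In case (b), $Q_1$ cannot be linear, so $\underline\sigma^2\le\underline\sigma\|\nabla f(x)\|\le N_{1,1}=o(N_1)$.
- In case (c), let $v$ be a direction of negative curvature. Then $F_1(u)+F_1(-u)=\underline\sigma^2(v^\top\nabla^2f(\bar x)v+o(1))$. A subsequence with $N_1=O(\underline\sigma^2)$ would give $Q_1(\bar u)+Q_1(-\bar u)<0$, which is impossible.
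- In case (d), $N_{1,2}/\sigma^2$ is bounded away from zero, while $\underline\sigma^2/\sigma^2\to0$.

Second differences of $F_1$ along a short coordinate are $O(\underline\sigma^2)$. Hence $Q_1$ is affine in that coordinate. Being nonnegative, it does not depend on it.

*Step 3: replacing the ranking.* Let $M=\max_lN_lQ_l$, where the maximum is over those $l\in\mathcal I$ for which $Q_l$ is not constant. For almost every $z$, all the numbers $Q_l(z)$ are nonzero. At such a point, properties 1 and 2 give
$$M(z)>0\qquad\text{and}\qquad\frac{\max_lF_l(z)}{M(z)}\to1 .$$
For independent standard Gaussian vectors $z$ and $z'$,
$$\mathbb P\big(|\log M(z)-\log M(z')|\le t\big)\le\sum_l\sup_y\mathbb P\big(|\log|Q_l(z)|-y|\le t\big),$$
where the sum is over the pieces defining $M$. The right-hand side does not depend on the state. It tends to zero with $t$, since the laws involved have no atoms.

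Consequently, the rankings by $f$ and by $M$ agree with probability tending to one. As $|\Xi|=O(1+Z^4)$, ranking by $M$ changes $D$ by $o(1)$.

*Step 4: the expectation.* Rank the samples by $M$. Lemma 3.1 gives $\mathbb E\operatorname{tr}S\le n-\delta$. For short $j$, property 3 shows that the coordinates $\tilde z^i_j$ are independent standard normal variables, independent of all other coordinates. Hence $\mathbb ES_{jj}=1$ and
$$\mathbb E\|(S-I)e_j\|^2=\sum_i\omega_i^2\big(1+\mathbb E\|\tilde z^i\|^2\big)\le1+n .$$
The remaining indices have $\theta_j\to0$. Thus $\limsup D\le-\delta+c\,n(n+1)\le-\delta/2$. ■

## 4 Convergence

We now show that $\varepsilon$ is small at most iterations, and that $D$ cannot be substantially negative on average. Let $1_k$ be the indicator of success at iteration $k$, and let
$$\bar s=\limsup_{T\to\infty}\frac1T\sum_{k<T}1_k .$$

**Lemma 4.1** *Let $f$ be bounded below. Then the averages of $\sigma_k$ tend to zero. Under rule (1), $\bar s=0$. Under rule (2), $\sigma_k\to0$ and $\bar s\le\log(1/\beta)/\log\gamma$.*

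**Proof.** The claims are clear if there are finitely many successes. Otherwise $\sum_k1_k\rho(\sigma_k)<\infty$, so $\sigma_k\to0$ along the successful iterations.

Split the iterations into runs, each ending at a success, and fix $t>0$. Within a run the step size decreases by the factor $\beta$ from a value at most $\sigma_{\max}$. Each run thus contains a bounded number of iterations with $\sigma_k>t$. The lengths of the runs containing such an iteration tend to infinity, because their final step sizes tend to zero. Hence $\{k:\sigma_k>t\}$ has density zero, which proves the first claim. Under rule (2), $\sigma_k$ is at most $\gamma$ times the last successful step size, so $\sigma_k\to0$.

Suppose that all late successes multiply the step size by at least $\gamma$. Then
$$\log\sigma_{\max}\ge\log\gamma\sum_{k<T}1_k-T\log(1/\beta)-O(1),$$
which gives the bound on $\bar s$. Under rule (1), this argument applies for every $\gamma>1$. ■

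**Lemma 4.2** *Let Assumptions 2.1 and 3.1 hold. There is a constant $\kappa_1$, independent of $\rho$ and of the step-size rule, such that almost surely*
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}D_k\ge-\kappa_1\sqrt{\bar s},\qquad\limsup_{T\to\infty}\frac1T\sum_{k<T}\varepsilon_k\le\kappa_1\sqrt{\bar s}.$$

**Proof.** Since $\hat C_{k+1}\succeq c_0C_k$, we have $\|A_{k+1}^{-1}p^c_{k+1}\|\le c_0^{-1/2}\|A_k^{-1}\hat p_{k+1}\|$. With $q_{-1}=0$, it follows that
$$q_k\le(1-c_c)c_0^{-1/2}q_{k-1}+(c_1/c_0)^{1/2}h_{\max}1_kZ_k .$$
The coefficient of $q_{k-1}$ is less than one, and the averages of $Z_k^2$ tend to $\lambda n$. Summing and applying the Cauchy–Schwarz inequality, we get
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}q_k=O(\sqrt{\bar s}).\tag{5}$$
The first claim follows by summing Lemma 3.2 and using $\Phi\ge0$, (5), and the martingale law of large numbers.

For the second claim, the terms $\sigma_k$ average to zero, and the upper limit of the averages of $\pi_k$ is $\bar s$. It remains to treat a fixed triple $(l,j,j')$. Write its value at iteration $k$ as $\psi_k=\phi(y_k)$, where
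$$\phi(y)=\frac y{1+y},\qquad y_k=\Big(\frac{N_{l,j'}}{N_{l,j}}\Big)^{1/m}\in[0,\infty],$$
with $0/0=0$ and $\phi(\infty)=1$.

Let $\Gamma_k=(1+cZ_k^2)(1+q_k^2)$. We have $c_0C_k\preceq\hat C_{k+1}\preceq c_0\Gamma_kC_k$, and therefore $\Gamma_k^{-1}C_k\preceq C_{k+1}\preceq\Gamma_kC_k$. An unsuccessful iteration leaves $x_k$ unchanged, so it multiplies $N_{l,j}$ by a factor between $\beta^j\Gamma_k^{-j/2}$ and $\beta^j\Gamma_k^{j/2}$. At such an iteration, $y_{k+1}\le\beta^{1/m}\Gamma_ky_k$.

Since $\phi(ty)\le\phi(y)+\log t$ for $t\ge1$, every iteration satisfies
$$\psi_{k+1}\le\phi\big(\beta^{1/m}(1+cZ_k^2)y_k\big)+q_k+1_k .$$
Put $\vartheta=\beta^{1/m}(1+c\lambda n)<1$. By concavity, the conditional expectation of the first term on the right is at most
$$\phi(\vartheta y_k)\le\psi_k-(1-\vartheta)\psi_k(1-\psi_k).$$
Summing, and using (5) and the martingale law of large numbers, shows that the averages of $\psi_k(1-\psi_k)$ have upper limit $O(\sqrt{\bar s})$. ■

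Our first theorem concerns the reset rule.

**Theorem 4.1** *Let Assumptions 2.1 and 3.1 hold, and run Algorithm 2.1 with rule (1) and $\rho(t)=o(t^m)$. Then, almost surely, $\{x_k\}$ has a Clarke stationary limit point. If $r=1$, it almost surely has a limit point $x_*$ with $\nabla f(x_*)=0$ and $\nabla^2f(x_*)\succeq0$.*

**Proof.** Fix a realization for which Lemma 4.2 holds. Since $\bar s=0$, the nonnegative numbers $\varepsilon_k$ average to zero. They therefore tend to zero along a set of indices of density one. The numbers $D_k$ are bounded and their averages have nonnegative lower limit, so $\limsup D_k\ge0$ along this set.

By compactness of $\mathcal L$, there is thus a subsequence on which $\varepsilon_k\to0$, $\lim D_k\ge0$, and $x_k\to x_*$. On it $\sigma_k\to0$, and hence $\rho(\sigma_k)/\sigma_k^m\to0$. The conclusion of Lemma 3.3 fails for this subsequence, so neither case (a) nor case (c) can hold. ■

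Rule (1) was used only to obtain $\bar s=0$. The theorem is therefore valid whenever the expansion factors at successes tend to infinity, however slowly. For smooth functions with nondegenerate stationary points, a fixed factor suffices and gives a rate.

**Theorem 4.2** *Let Assumptions 2.1 and 3.1 hold with $r=1$, and suppose that $\nabla^2f$ is nonsingular at every stationary point in $\mathcal L$. There is $\gamma_0>1$ such that, for each $\gamma\ge\gamma_0$, there are $K_1>0$ and $\varsigma<1$ with the following property. If Algorithm 2.1 uses rule (2) and $\limsup_{t\downarrow0}\rho(t)/t^m<K_1$, then almost surely $x_k$ converges to a local minimizer $x_*$ and*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\varsigma .$$
*The constants may depend on $f$, $\mathcal L$, and the parameters of the algorithm, but not on $\rho$.*

**Proof.** *Convergence.* There are finitely many stationary points in $\mathcal L$. Let $\mathcal U$ be a union of small closed balls around the local minimizers among them, containing no other stationary point.

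We claim that, for some $\eta>0$, every state with $\varepsilon\le\eta$, $\varrho\le\eta\sigma^m$, and $D>-\delta/4$ satisfies
$$x\in\mathcal U,\qquad\|\nabla f(x)\|<\sigma,\qquad\alpha_n>\eta .\tag{6}$$
Otherwise, take counterexamples with $\eta\to0$ and $x\to\bar x$. Cases (a) and (c) of Lemma 3.3, with nondegeneracy, show that $\bar x$ is a local minimizer. Cases (b) and (d), applied to subsequences, show that eventually $\|\nabla f(x)\|<\sigma$, and that $\alpha_n$ is bounded away from zero. So (6) eventually holds, a contradiction.

Take $K_1\le\eta$, and let $\mathcal K$ be the set of iterations satisfying (6). Since $\sigma_k\to0$, for large $k$ we have
$$D_k\le-\delta/4+(D_{\max}+\delta/4)\big(1_{\{k\in\mathcal K\}}+\varepsilon_k/\eta\big).$$
Average this inequality and apply Lemmas 4.1 and 4.2. If $\gamma_0$ is large enough, $\mathcal K$ almost surely has lower density at least some constant $\kappa_2>0$.

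In particular, a local minimizer $x_*$ is a limit point, and $f(x_k)\downarrow f(x_*)$. The steps have length at most $\sigma_kd_{\max}\to0$. On any small closed annulus around $x_*$, the values of $f$ stay a positive amount above $f(x_*)$, so late iterates cannot cross it. Hence $x_k\to x_*$.

*Rate.* Fix one of the finitely many possible limits $x_*$, and work on the event $x_k\to x_*$. Put
$$\Delta_k=(f(x_k)-f(x_*))^{1/2},\qquad t_k=\sigma_k/\Delta_k,\qquad R_T=\log(\Delta_0/\Delta_T).$$
We may assume that $\Delta_k>0$ for all $k$, since otherwise the iterates are eventually constant. For large $k$, the quantities $\Delta_k$, $\|x_k-x_*\|$, and $\|\nabla f(x_k)\|$ are comparable, with deterministic constants.

We first count the iterations at which $t_k$ is large. A late success requires $\sigma_k\|a_k\|=O(\Delta_k)$. The vector $a_k$ is one of at most $\lambda!$ Gaussian vectors, one for each ranking, and each has a component of variance at least $1/(n\mu)$. Hence $\pi_k=O(1/t_k)$.

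For $\Lambda>1$, let $y_k=\max\{0,\log(t_k/(\beta\Lambda))\}$, a step-size penalty of the kind used in [1]. Checking successes and failures separately gives
$$y_{k+1}-y_k\le\log\frac{\Delta_k}{\Delta_{k+1}}-\log\frac1\beta\;1_{\{t_k>\Lambda\}}+\log\frac\gamma\beta\;1_k1_{\{t_k>\beta\Lambda/\gamma\}} .$$
For fixed $\gamma$, the averages of the last term have upper limit $O(1/\Lambda)$. We can thus fix a deterministic $\Lambda$ such that
$$\#\{k<T:t_k>\Lambda\}\le\frac{R_T}{\log(1/\beta)}+\frac{\kappa_2T}2+o(T).\tag{7}$$

Now let $k\in\mathcal K$ be large with $t_k\le\Lambda$, and write $g=\nabla f(x_k)$. Then $\|g\|/\sigma_k$ lies between a positive constant and one. Consider the ball with center $-\epsilon g/\sigma_k$ and radius $\epsilon\|g\|/(2\sigma_k)$, for a small fixed $\epsilon\le d_{\max}/2$. Since $\eta I\preceq C_k\preceq I$, all the directions fall in this ball with conditional probability bounded away from zero. In that event, Taylor's theorem gives
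$$f(x_k)-f(x_k+\sigma_ka_k)\ge\epsilon\|g\|^2/4 .$$
If $K_1$ is small enough, this exceeds $\rho(\sigma_k)$, which is at most $K_1\sigma_k^2$. The iteration then succeeds and reduces $\Delta_k$ by a fixed factor. Therefore, for some constant $\kappa_3>0$,
$$R_T\ge\kappa_3\,\#\{k<T:k\in\mathcal K,\ t_k\le\Lambda\}-o(T).\tag{8}$$
Together with the density of $\mathcal K$, inequalities (7) and (8) give
$$\Big(\frac1{\kappa_3}+\frac1{\log(1/\beta)}\Big)R_T\ge\frac{\kappa_2T}2-o(T),$$
which is the claimed rate. ■

## 5 The Critical Forcing Exponent

The conditional theorem of [5] allows every forcing function. We now show that a restriction on $\rho$ is unavoidable once the density hypothesis is removed. A strong forcing function keeps the steps so short that the ranking is nearly that of a linear function. The covariance then collapses onto one direction, and the iterates remain close to a line that misses the minimizer.

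In this section $c_1=0$ and rule (2) is used. Let $\zeta_{1:\lambda}\le\dots\le\zeta_{\lambda:\lambda}$ be the order statistics of $\lambda$ independent standard normal variables. We require
$$\vartheta_0:=\mathbb E\Big[\Big(1-c_\mu+c_\mu\sum_{i=1}^\mu\omega_i\zeta_{i:\lambda}^2\Big)^{-1}\Big]<1 .\tag{9}$$

This holds for all small $c_\mu$ when $\lambda\ge3$, $\mu\le\lambda/2$, and the weights are strictly decreasing, as the usual ones are. Indeed, the derivative of $\vartheta_0$ at $c_\mu=0$ is $1-\mathbb E\sum_i\omega_i\zeta_{i:\lambda}^2$, a quantity that also appears in [20]. If $\varphi$ and $\Psi$ are the standard normal density and distribution function, integration by parts gives
$$\mathbb E\sum_i\omega_i\zeta_{i:\lambda}^2-1=\int_0^\infty\big[V(\Psi(-t))-V(\Psi(t))\big]\,t\,\varphi(t)^2dt .$$
The integrand is positive by (3).

**Theorem 5.1** *Let $f$ be strongly convex with a Lipschitz continuous gradient, and let $x_0$ differ from its minimizer $x_*$. Run Algorithm 2.1 with $c_1=0$ and rule (2), for any $\gamma>1$, and suppose that (9) holds. There is $K_2$, independent of $\rho$, such that if $\liminf_{t\downarrow0}\rho(t)/t^2>K_2$, then*
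$$\inf_k\|\nabla f(x_k)\|>0\quad\text{almost surely.}$$

The proof needs two lemmas. Let $L$ be the Lipschitz constant of the gradient and $L_0$ the modulus of convexity. Almost surely no iterate equals $x_*$, because the trial points have densities. For a state with $g=\nabla f(x)\ne0$, define
$$s=(g^\top Cg)^{1/2},\qquad w=Cg/s,\qquad\nu=1-\|w\|^2,\qquad b=\|\Pi_w(x-x_*)\|,$$
where $\Pi_w$ is the orthogonal projector onto $w^\perp$. Thus $b$ is the distance from $x_*$ to the line $x+\mathbb Rw$.

Each direction splits as $d^i=\zeta^iw+u^i$, where $\zeta^i=g^\top d^i/s$ is standard normal. The vector $u^i$ is independent of $\zeta^i$ and orthogonal to $g$. Its covariance is $C-ww^\top$, whose trace is $\nu>0$. For every vector $y$,
$$\operatorname{tr}\big[(I-yg^\top)C(I-yg^\top)^\top\big]=\nu+\|sy-w\|^2\ge\nu .\tag{10}$$
Primes denote values after one iteration.

**Lemma 5.1** *In the setting of Theorem 5.1, there are constants $\epsilon\in(0,1/2)$, $\vartheta<1$, $K_2$, and $\kappa_4$ with the following property. Suppose that $\nu\le\epsilon^2$, $\sigma\le\epsilon s$, and $\rho(\sigma)\ge K_2\sigma^2$. Let $\mathcal E=\{\max_i\|u^i\|\le\epsilon\}$. Then $\sigma'\le\epsilon s'$ on $\mathcal E$, and*
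$$\mathbb E[\nu'1_{\mathcal E}]\le\vartheta\nu,\qquad\mathbb E[(b-b')^+1_{\mathcal E}]\le\kappa_4\sqrt{\nu\,(f(x)-f(x_*))}.$$

**Proof.** The constants implied by $O(\cdot)$ below do not depend on the state or on $\epsilon$. Put
$$Y=1-c_\mu+c_\mu\sum_i\omega_i(\tilde\zeta^i)^2,\qquad\hat\nu=(1-c_\mu)\nu+c_\mu\sum_i\omega_i\|\tilde u^i\|^2,$$
and work on $\mathcal E$, where $\hat\nu\le\epsilon^2$. The matrices $(wg^\top/s)\hat C^{1/2}$ and $(I-wg^\top/s)\hat C^{1/2}$ have Frobenius norms $\|w\|\sqrt Y$ and $\sqrt{\hat\nu}$. Their sum has Frobenius norm $\sqrt\tau$. Since $Y\ge1-c_\mu$, we get $\tau=(1+O(\epsilon))Y$.

We have $\|g'-g\|\le L\sigma d_{\max}=O(\epsilon s)$, and so
$$s'\ge s\sqrt{Y/\tau}-\|g'-g\|\ge(1-O(\epsilon))s\ge\beta s$$
for small $\epsilon$. At a failure, $\sigma'\le\beta\epsilon s\le\epsilon s'$. At a success, convexity gives $K_2\sigma\le|g^\top a|$. Moreover $|g^\top a|\le s(d_{\max}+\epsilon)/\|w\|$, by the splitting of the directions. Once $\epsilon$ is fixed, a large $K_2$ therefore ensures that $\sigma'\le\gamma\sigma\le\beta\epsilon s\le\epsilon s'$.

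Next apply (10) to the new state with $y=w/(w^\top g')$. Since $w^\top g'=(1+O(\epsilon))s$, the map $I-y(g')^\top$ stretches vectors orthogonal to $g$ by at most $1+O(\epsilon)$. It also annihilates $w$. Hence
$$\nu'\le(1+O(\epsilon))\,\hat\nu/\tau\le(1+O(\epsilon))\,\hat\nu/Y .\tag{11}$$
If the samples were ranked by $\zeta^i$, the expectation of $\hat\nu/Y$ would be $\vartheta_0\nu$. Now
$$\Big|\frac{f(x+\sigma d^i)-f(x)}{\sigma s}-\zeta^i\Big|\le\frac{L\epsilon}2\|z^i\|^2,$$
so the true ranking agrees with that one with probability tending to one as $\epsilon\to0$, uniformly in the state. Under any ranking, $\hat\nu/(\nu Y)\le(1+\sum_i\|u^i\|^2/\nu)/(1-c_\mu)$, and the right-hand side has a uniformly bounded second moment. For small $\epsilon$, the first bound follows with $\vartheta=(1+\vartheta_0)/2$.

Finally, let $R=(2(f(x)-f(x_*))/L_0)^{1/2}$, which bounds both $\|x-x_*\|$ and $\|x'-x_*\|$. Then
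$$b-b'\le\|\Pi_w(x'-x)\|+R\,\|\Pi_w-\Pi_{w'}\| .$$
The first term is at most $\sigma\max_i\|u^i\|$, and $\sigma\le s\le LR$. For the second, $\|\Pi_w-\Pi_{w'}\|=\|\Pi_{w'}w\|/\|w\|$. Since $\tau C'\succeq(1-c_\mu)ww^\top$, inequality (11) yields
$$(1-c_\mu)\|\Pi_{w'}w\|^2\le\tau\operatorname{tr}(\Pi_{w'}C')\le\tau\nu'=O(\hat\nu).$$
Taking expectations proves the second bound. ■

The next lemma shows that the covariance can collapse onto a line missing $x_*$, with a probability that does not deteriorate as $x$ approaches $x_*$.

**Lemma 5.2** *In the same setting, for every $\xi\in(0,\epsilon]$ there are an integer $J$ and a number $\pi_0>0$ with the following property. From any state with $x\ne x_*$ and $\sigma\le s$, with probability at least $\pi_0$, the state reached after $J$ iterations satisfies*
$$\sigma\le\epsilon s\qquad\text{and}\qquad\sqrt\nu\,\|x-x_*\|\le\xi b .\tag{12}$$

**Proof.** Unindexed quantities refer to the initial state. Put $e=(x-x_*)/\|x-x_*\|$ and $v=A^\top g/s$. There are $\kappa\in(0,1)$, depending only on $n$, and a unit vector $z_*$ such that
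$$v^\top z_*\ge\kappa,\qquad\|Az_*\|\ge\kappa,\qquad\|\Pi_eAz_*\|\ge\kappa\|\Pi_eA\| .$$
Indeed, up to the sign of $z_*$, each inequality fails only within a thin equatorial band (recall that $\|A\|\ge n^{-1/2}$), and three such bands do not cover the sphere.

Consider the event that all directions in the next $J$ iterations have the form $Az$ with $\|z-z_*\|\le\kappa/(2J)$. These directions satisfy $g^\top Az>0$, so all $J$ iterations fail by convexity. The normalizing factors $\tau$ lie in $[1-c_\mu+c_\mu\kappa^2/4,\,4]$.

After $j$ of these iterations, the covariance is $AB_jA^\top$. Here $B_j$ is $t_jI$ plus a nonnegative combination of the matrices $zz^\top$, with coefficients summing to some $\bar t_j$. The bounds on $\tau$ and the unit trace give
$$\Big(\frac{1-c_\mu}4\Big)^j\le t_j\le\Big(1+\frac{c_\mu\kappa^2}4\Big)^{-j},\qquad\frac{1-t_j}4\le\bar t_j\le\frac4{\kappa^2}.$$
The vectors $A^{-1}d^i$ are drawn from $\mathcal N(0,B_j)$. For fixed $J$, the event therefore has probability at least some $\pi_0>0$ independent of the initial state.

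As $J\to\infty$, we have $B_J=\bar t_Jz_*z_*^\top+o(1)$ on this event, uniformly in the initial state. Consequently
$$y:=\frac{B_Jv}{(v^\top B_Jv)^{1/2}}=\bar t_J^{1/2}z_*+o(1).$$
The final state has $s_J=s(v^\top B_Jv)^{1/2}$ and $\sigma_J=\beta^J\sigma$, so $\sigma_J/s_J\to0$. It also has $w_J=Ay$, whence
$$\frac{b_J}{\|x-x_*\|}=\frac{\|\Pi_ew_J\|}{\|w_J\|}\ge\big(\kappa/2-o(1)\big)\|\Pi_eA\| .$$

The positive semidefinite matrix $B_J-yy^\top$ is $o(1)$ and annihilates $v$. It is thus bounded above by $o(1)(I-vv^\top)$, which gives $\nu_J=o(\nu)$. Finally, apply (10) to the initial state with the vector $e/(g^\top e)$. Since $g^\top e\ge(L_0/L)\|g\|$, this gives $\nu\le n(1+L/L_0)^2\|\Pi_eA\|^2$. Hence (12) holds for large $J$. ■

**Proof of Theorem 5.1.** Choose $t_0>0$ such that $\rho(t)\ge K_2t^2$ on $(0,t_0]$.

Suppose that (12) holds at iteration $k_0$, and condition on $\mathcal F_{k_0}$. Then $\nu_{k_0}\le\xi^2$. Let $k_*$ be the first $k\ge k_0$ at which one of the following occurs: $\sigma_k>t_0$; $\nu_k>\epsilon^2$; or $k>k_0$ and the event $\mathcal E$ failed at iteration $k-1$. Lemma 5.1 applies for $k_0\le k<k_*$, so
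$$\mathbb E[\nu_k1_{\{k<k_*\}}]\le\vartheta^{k-k_0}\nu_{k_0}.$$
By Markov's inequality, the probability of stopping for the second or third reason is at most
$$\sum_{j\ge0}\frac{(\vartheta+\lambda)\vartheta^j\nu_{k_0}}{\epsilon^2}=O(\xi^2).$$
The second bound of Lemma 5.1, with (12), shows that the total decrease of $b_k$ before time $k_*$ has expectation $O(\sqrt{\nu_{k_0}}\,\|x_{k_0}-x_*\|)=O(\xi b_{k_0})$.

Fix a small $\xi$. Then, with probability at least $1/2$, either $\sigma_k>t_0$ for some $k\ge k_0$, or
$$\|x_k-x_*\|\ge b_k\ge b_{k_0}/2>0\quad\text{for all }k\ge k_0 .$$

Let $\mathcal A_j$ be the event that $\liminf_k\|x_k-x_*\|=0$ and $\sigma_k\le t_0$ for all $k\ge j$. Combining the last estimate with Lemma 5.2, we obtain
$$\mathbb P(\mathcal A_j\mid\mathcal F_k)\le1-\pi_0/2\qquad\text{whenever }k\ge j\text{ and }\sigma_k\le s_k.\tag{13}$$

If $K_2$ is large enough, the inequality $\sigma'\le s'$ holds after every success with $\sigma\le t_0$. Indeed, at such a success,
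$$|(g')^\top a|\ge K_2\sigma-L\sigma d_{\max}^2,\qquad C'\succeq\frac{c_\mu\,aa^\top}{1+d_{\max}^2},$$
so that $s'\ge\gamma\sigma\ge\sigma'$ for large $K_2$.

On $\mathcal A_j$ there are almost surely infinitely many successes, so (13) applies infinitely often. By Lévy's zero–one law [21], however, $\mathbb P(\mathcal A_j\mid\mathcal F_k)\to1$ almost surely on $\mathcal A_j$. Hence $\mathbb P(\mathcal A_j)=0$ for every $j$. Since $\sigma_k\to0$ by Lemma 4.1, the iterates almost surely stay away from $x_*$, and strong convexity completes the proof. ■

Theorems 4.2 and 5.1 apply to the same algorithm, with $m=2$, and together they locate the threshold.

**Corollary 5.1** *Let $f\in C^3(\mathbb R^n)$ be strongly convex with a Lipschitz continuous gradient, and let $x_0\ne x_*$. Let $c_1=0$, $\lambda\ge3$, and $\mu\le\lambda/2$, with strictly decreasing weights. Take $c_\mu$ sufficiently small, and then use rule (2) with $\gamma$ sufficiently large. For $\rho(t)=Kt^p$, with $K>0$ and $p>1$, the following hold almost surely.*

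1. *If $p>2$, or if $p=2$ and $K$ is sufficiently small, then $x_k\to x_*$ at a linear rate.*
2. *If $p<2$, or if $p=2$ and $K$ is sufficiently large, then $\inf_k\|\nabla f(x_k)\|>0$.*

Multiplying $f$ by a positive constant has the same effect as dividing $\rho$ by it. With the forcing function $10^{-4}t^2$ chosen in [5], the algorithm of Corollary 5.1 therefore solves large multiples of $\|x\|^2$ and fails on small ones.

## 6 Conclusions and Future Work

On functions of finite type with a compact level set, the trace-normalized CMA update needs no safeguard on its condition number to be globally convergent. It is enough to use a small rank-$\mu$ learning rate, to reset the step size after successes, and to demand only a weak decrease. The last requirement has no counterpart in the conditional theory of [5], or in that of direct search with a fixed positive spanning set [17]. For a large fixed expansion factor and strongly convex functions, Corollary 5.1 shows that the critical forcing exponent is two.

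Several questions remain. The bound in Assumption 3.1 has the order $1/n^2$ of the customary learning rates when the population and the type are fixed, but we have not shown that its constant admits the default values. We do not know whether the exponent $m$ is necessary for nonconvex functions, or whether every limit point in Theorem 4.1 is stationary. The results also do not cover negative weights, the rescaling of individual directions used in [5], or CMA-ES without an acceptance test. Since Lemmas 3.1 and 3.3 mainly concern selection, a natural next step is to apply them to other covariance updates, such as that of xNES [10].
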